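\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal{E}}

\title{Sublinear Relaxation Time of Exchange Gibbs Sampling\\ in Hierarchical Models with Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bayes estimation in a hierarchical model is usually computed by Gibbs sampling of the parameter and the latent variables. When the model has redundant labels, the posterior lies along a singular analytic set, and Yamazaki argued that this sampler can fail to construct it. We prove that one standard modification removes the failure in every analytic hierarchical model that contains the true distribution. Gibbs samplers are run on nested samples of sizes $n,n/2,n/4,\dots,0$, and neighboring samplers exchange their parameters. Almost surely, the relaxation time is at most $n^{1-\theta+o(1)}$ for some $\theta>0$. The exponent is thus below one whatever the dimension, the singularities, the hyperparameters and the local maxima of the likelihood. No smaller universal exponent is possible. The ordinary Gibbs sampler has relaxation time at least $n^{1-o(1)}$ as soon as the labels are not identifiable. In Gaussian mixtures the exponent of the exchange sampler is at most $1/2$, and for sparse priors it agrees, within a factor of two, with the coefficient of the latent-variable error.
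\end{abstract}

\section{Introduction}

Mixture models, latent class models and Bayesian networks with hidden nodes explain observable data through latent variables. The range of these variables is seldom known, so the learning model is often larger than necessary. It is then singular: the parameters that give the true distribution form an analytic set, and the posterior is not asymptotically normal. Resolution of singularities shows that the free energy grows as $\lambda_X\ln n$, where $\lambda_X$ is the learning coefficient \cite{Watanabe}.

Yamazaki \cite{Yamazaki} applied this theory to the latent variables. He showed that the error of their Bayes estimation has the leading term $(\lambda_{XY}-\lambda_X)\ln n/n$, where $\lambda_{XY}$ is the coefficient of the complete data. He also gave heuristic arguments for two computational difficulties. First, Gibbs sampling \cite{DR} may fail to reach the area where the posterior lies. Second, the probability $p(Y^n|X^n)$ of a labeling may be impossible to evaluate by averaging over posterior samples. These arguments leave open whether latent-variable sampling can compute the Bayes estimation of a general singular model at a reasonable cost. Independent draws from the prior need about $n^{\lambda_X}$ trials, and this exponent grows with the size of the model.

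Rigorous results on this question concern particular mixtures. Diffusive behavior of Gibbs samplers is established in \cite{Kamatani,AMZ}. Polynomial-time samplers are known for a tempered symmetric two-component mixture \cite{Mou} and for high-dimensional Gaussian mixtures with the correct number of components \cite{Kumar}.

The usual remedy in singular learning is exchange Monte Carlo, also called parallel tempering \cite{Geyer,HN}. Nagata and Watanabe \cite{NW} proved that geometrically spaced temperatures keep its acceptance rate away from zero. An acceptance rate does not bound a mixing time. Existing guarantees for tempering methods assume a decomposition into finitely many well-behaved modes \cite{WSH,GLR,LS,HIS}. They also need each mode to keep its weight as the temperature rises, and tempering is known to be slow without this persistence \cite{WSH2}. A singular posterior comes with no such decomposition. Its mass lies along thin branches that cross, and their weights are different powers of $n$.

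We show that analyticity is enough. We temper by the sample size, as in \cite{Chopin,MPW}, so that every level is an ordinary posterior with an ordinary Gibbs sampler. Table \ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\caption{Relaxation times, up to factors $n^{o(1)}$, when the labels are not identifiable. The Gaussian mixture has $K\ge2$ components and the true one has $K^*$.}
\begin{tabular}{|c|c|c|c|}
\hline
Sampler & General model & Mixture, $K>K^*$ & Mixture, $K=K^*$\\
\hline
Gibbs & $\ge n$ & $\ge n$ & $\ge n$\\
\hline
Exchange Gibbs & $\le n^{1-\theta}$ & $\le n^{1/2}$ & $1$\\
\hline
\end{tabular}
\label{tab}
\end{table}

The contributions are the following:
\begin{enumerate}
\item The exchange Gibbs sampler has a sublinear relaxation time in every analytic hierarchical model that contains the true distribution. The universal exponent one is optimal.
\item Started from the prior, it samples $p(w,Y^n|X^n)$ and estimates the marginal likelihood with vanishing relative error in a sublinear number of iterations. This addresses both difficulties in \cite{Yamazaki}.
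\item In Gaussian mixtures we determine the exponent within a factor of two, and exactly when the redundancy is large.
\end{enumerate}
To our knowledge, the first result is the first mixing guarantee for exchange Monte Carlo that covers arbitrary singularities.

Section \ref{sec:model} defines the models and the samplers. Section \ref{sec:res} gives the conditions and describes the posterior through resolution of singularities. Section \ref{sec:main} states the main results. Sections \ref{sec:disc} and \ref{sec:conc} contain the discussion and the conclusions. The proofs are in the appendices.

\section{Hierarchical Models and the Exchange Gibbs Sampler}
\label{sec:model}

This section fixes the notation and defines the quantity to be analyzed.

\subsection{Hierarchical Models and the Posterior Distribution}

The learning model is $p(x|w)=\sum_{y=1}^Kp(x,y|w)$, where $x$ is observable, $y$ is latent and $w\in W\subset R^d$. For discrete $x$, integrals are read as sums. The data $x_1,x_2,\dots$ are independent with a positive density $q$. Throughout, we assume that the true parameter set
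\[
W_X^t=\{w\in W:\ p(\cdot|w)=q\}
\]
is not empty. With a prior density $\varphi$, the posterior given $X^m=\{x_1,\dots,x_m\}$ is
\[
p(w|X^m)=\frac{\varphi(w)\prod_{i\le m}p(x_i|w)}{Z(X^m)}.
\]
The labels are estimated by $p(Y^n|X^n)=Z(X^n,Y^n)/Z(X^n)$, where $Z(X^n,Y^n)=\int\prod_{i\le n}p(x_i,y_i|w)\varphi(w)dw$. We use the same symbol for a density and its measure.

\begin{example}
\label{ex:gauss}
The Gaussian mixture is $p(x,y=k|w)=a_kf(x|b_k)$, where $f(x|b)$ is the normal density on $R^M$ with mean $b$ and identity covariance. The mixing ratios have the symmetric Dirichlet prior with hyperparameter $\eta>0$. Independently, the means have a prior density bounded above and away from zero on $W_b^K$, where $W_b$ is a compact box. The true density has $K^*\le K$ components, with ratios $a_c^*>0$ and distinct means $b_c^*$ in the interior of $W_b$.
\end{example}

\subsection{The Samplers and their Relaxation Times}

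Let $J=\lfloor\log_2n\rfloor+1$, and define
\[
m_j=\lfloor 2^{j-J}n\rfloor,\qquad \pi_j(w)=p(w|X^{m_j})\qquad(0\le j\le J).
\]
Thus $\pi_0$ is the prior and $\pi_J$ is the desired posterior. For $j\ge1$ we have $2^{j-1}\le m_j<2^j$ and $m_j\ge2m_{j-1}$.

The Gibbs update $P_j$ draws $Y^{m_j}$ from $\prod_{i\le m_j}p(y_i|x_i,w)$ and then a new parameter from $p(w|X^{m_j},Y^{m_j})$. In particular, $P_0$ is a fresh draw from the prior. The ordinary Gibbs sampler iterates $P_J$. The exchange sampler has the state $(w_0,\dots,w_J)$.

\begin{quote}[One Iteration of Exchange Gibbs Sampling]

Perform one of the following steps, each with probability $1/2$.
\begin{enumerate}
\item Choose $j\in\{0,\dots,J\}$ uniformly and update $w_j$ by $P_j$.
\item Choose $j\in\{1,\dots,J\}$ uniformly and exchange $w_{j-1}$ and $w_j$ with probability
\[
\min\bigg\{1,\prod_{m_{j-1}<i\le m_j}\frac{p(x_i|w_{j-1})}{p(x_i|w_j)}\bigg\}.
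\]
\end{enumerate}
\end{quote}

An iteration costs no more, in order of magnitude, than one ordinary Gibbs update. It uses no step size, no normalizing constant and no information on $q$.

The chain is reversible with respect to $\Pi=\pi_0\otimes\dots\otimes\pi_J$. Its relaxation time, the inverse of the spectral gap, is
\[
\tau(n)=\sup_g\frac{\Var_\Pi(g)}{\cE(g)},\qquad \cE(g)=\frac12E\big[(g(\mathbf w)-g(\mathbf w'))^2\big],
\]
where $\mathbf w\sim\Pi$ and $\mathbf w'$ is the next state. We write $\cE_j$ for the corresponding form of $P_j$, and $\tau_G(n)$ for the relaxation time of $P_J$.

\section{Resolution of Singularities and the Posterior Distribution}
\label{sec:res}

This section states the conditions and adapts the basic estimates of singular learning theory \cite{Watanabe} to them.

\subsection{Conditions for the Analysis}

\begin{description}
\item[(A1)] $W$ is compact, subanalytic and equal to the closure of its interior. The prior is $\varphi=\psi_0\prod_{l\ge1}\psi_l^{\eta_l}$, a finite product with real exponents. The factor $\psi_0$ is bounded above and away from zero. The other $\psi_l$ are continuous, subanalytic and positive almost everywhere.
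\item[(A2)] There are a continuous subanalytic map $F:W\to R^N$ and functions $s(x,y,\cdot)$, holomorphic on a fixed complex neighborhood of $F(W)$, such that
\[
s(x,y,F(w))=\sqrt{p(x,y|w)/q(x)}.
\]
There is a function $R(x)\ge1$, with finite moments of all orders under $q$, such that $|s(x,y,\cdot)|\le R(x)$. Moreover, $q(x)/p(x|w)\le R(x)$ for all $w$ in a neighborhood of $W_X^t$.
\end{description}

\begin{example}
If $x$ takes finitely many values and $p(x,y|w)$ is continuous and subanalytic in $w$, then (A2) holds with $F=(\sqrt{p(x,y|w)})_{x,y}$. This covers binomial mixtures, latent class models and all finite Bayesian networks with hidden nodes. Example \ref{ex:gauss} satisfies (A2) with $F=(\sqrt{a_k},b_k)_k$ and $R(x)=Ce^{C|x|}$, although its Kullback--Leibler divergence is not analytic. Dirichlet priors satisfy (A1) for all hyperparameters.
\end{example}

Below, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on the model, the prior, $q$ and the infinite data sequence. They do not depend on $n$, the level or $w$. The symbol $\Lambda$ denotes a quantity $C(\ln n)^C$ whose constant may change from line to line. We take $n\ge16$.

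\subsection{Local Coordinates and the Learning Coefficient}

We measure the distance from the true density by
\[
H(w)=\int\bigg(\frac{p(x|w)}{q(x)}-1\bigg)^2q(x)dx.
\]

\begin{lemma}
\label{lem:chart}
Under (A1) and (A2), there are $H_0>0$ and finitely many charts $\sigma:[0,1]^d\to W$, each with an exponent $\alpha\in(0,\infty)^d$, with the following properties.
\begin{enumerate}
\item The images cover $W_0=\{H\le H_0\}$, and $q/p\le R$ on them. Each $F\circ\sigma$ extends holomorphically to the polydisc $\{|u_\nu|<2\}$, with values in the domain of $s$.
\item Either $H\circ\sigma\equiv0$, or $H(\sigma(u))\asymp u^{2k}$ for a multi-index $k\ne0$.
\item The measure $\sum_\sigma\sigma_*(\prod_\nu u_\nu^{\alpha_\nu-1}du)$ is $\lesssim\varphi$ on $W$ and $\gtrsim\varphi$ on $W_0$.
\end{enumerate}
The charts and the multi-indices $k$ do not depend on the $\eta_l$.
\end{lemma}

The proof is in Appendix B. Define
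\begin{equation}
\lambda=\min_\sigma\ \min_{\nu:\,k_\nu>0}\frac{\alpha_\nu}{2k_\nu},\label{eq:lambda}
\end{equation}
with $\lambda=0$ if $H\circ\sigma\equiv0$ in some chart. Integration of the monomials gives
\begin{equation}
t^\lambda\lesssim\varphi(H\le t)\lesssim t^\lambda\{\ln(2/t)\}^d\qquad(0<t\le1).\label{eq:vol}
\end{equation}
The divergence $H_X(w)=\int q\ln(q/p)dx$ is comparable to $H$ on $W_0$, by Eq.~\ref{eq:taylor} below. Hence $\lambda$ is the learning coefficient $\lambda_X$.

\subsection{Bounds for the Posterior at All Levels}

\begin{lemma}
\label{lem:post}
Under (A1) and (A2), almost surely, for all $n$ and all levels,
\begin{align}
\pi_j&\le\Lambda\,2^{\lambda j}e^{-c2^jH}\varphi&&\text{on }W,\label{eq:up}\\
\pi_j&\ge\Lambda^{-1}2^{\lambda j}e^{-C2^jH}\varphi&&\text{on }W_0,\label{eq:low}\\
\pi_h&\le\Lambda\,2^{\lambda(h-j)}e^{-c2^hH}\pi_j&&\text{on }W,\text{ for }j<h.\label{eq:ratio}
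\end{align}
\end{lemma}

The proof is in Appendix B. In particular, $\pi_j\le\Lambda\pi_{j-1}$.

\section{Asymptotic Analysis of the Relaxation Time}
\label{sec:main}

We treat general models first and then the Gaussian mixture.

\subsection{Relaxation Time in General Hierarchical Models}

\begin{theorem}
\label{th:main}
Assume (A1) and (A2). There is $\theta\in(0,1]$, independent of the hyperparameters $\eta_l$, such that almost surely
\[
\tau(n)\le n^{1-\theta}\exp\{C(\ln\ln n)^2\}.
\]
One can take $1/\theta=\max_\sigma\sum_\nu k_\nu$ if $\lambda>0$, and $\theta=1$ if $\lambda=0$.
\end{theorem}

The proof is in Appendix A. The theorem concerns the spectral gap on the whole state space. The likelihood may have spurious local maxima, and $W_X^t$ may be disconnected. No symmetry is factored out, so label switching is included.

Without the exchange, a sublinear bound is impossible.

\begin{theorem}
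\label{th:gibbs}
Assume (A1) and (A2). If two parameters in $W_X^t$ give different distributions of $(x,y)$, then almost surely $\tau_G(n)\ge n/\Lambda$ for all large $n$.
\end{theorem}

The hypothesis holds in Example \ref{ex:gauss} whenever $K\ge2$. The slowdown suspected in \cite{Yamazaki} for large $\eta$ is therefore present for every $\eta$. The next theorem shows that the exponent one in Theorem \ref{th:main} cannot be lowered for all models at once.

\begin{theorem}
\label{th:sharp}
For every integer $k\ge2$ there is a finite Bayesian network satisfying (A1) and (A2) for which $\tau(n)=n^{1-1/k+o(1)}$ almost surely.
\end{theorem}

Both proofs are in Appendix C.

\subsection{Computation of the Bayes Estimation from the Prior}

No preliminary estimator is needed to start the sampler. It is enough to supply the data in stages.

\begin{quote}[Staged Run of Length $T$]
\begin{enumerate}
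\item At stage $0$, draw $w_0,\dots,w_J$ independently from the prior.
\item At stage $h=1,\dots,J$, perform $T$ iterations with each $m_j$ replaced by $\min\{m_j,m_h\}$.
\item Draw $Y^n$ given $w_J$ and $X^n$, and return $(w_J,Y^n)$.
\end{enumerate}
\end{quote}

\begin{corollary}
\label{cor:run}
Assume (A1), (A2) and $\int H_X\varphi\,dw<\infty$. The following hold for almost every data sequence.
\begin{enumerate}
\item If $0<\epsilon<1$ and $T\ge\epsilon^{-1}n^{1-\theta}\exp\{C(\ln\ln n)^2\}$, the output is within $\epsilon$ of $p(w,Y^n|X^n)$ in total variation.
\item Independent runs with $n^{1-\theta+o(1)}$ iterations in total give an estimator $\hat Z$ such that $\hat Z/Z(X^n)\to1$ in probability.
\end{enumerate}
\end{corollary}

The proof is in Appendix A. Whenever $Z(X^n,Y^n)$ can be evaluated, $Z(X^n,Y^n)/\hat Z$ approximates $p(Y^n|X^n)$ with vanishing relative error, simultaneously for all labelings.

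\subsection{Relaxation Time in the Mixture Model}

\begin{theorem}
\label{th:mix}
In Example \ref{ex:gauss}, let
\[
\delta=\frac{K-K^*}{2}\min\Big\{\eta,\frac M2\Big\}.
\]
If $K>K^*$, then almost surely
\[
n^{\min\{\delta/2,\,1/2\}-o(1)}\le\tau(n)\le n^{\min\{\delta,\,1/2\}+o(1)}.
\]
In particular, $\tau(n)=n^{1/2+o(1)}$ when $\delta\ge1$. If $K=K^*$, then $\tau(n)\le n^{o(1)}$. In both cases Corollary \ref{cor:run} holds with $1-\theta$ replaced by $\min\{\delta,1/2\}$.
\end{theorem}

The proof is in Appendix C. Put $D=K^*(M+1)-1$. The proof recovers $\lambda_X=D/2+\delta$, in agreement with \cite{RM}, and \cite{Yamazaki} gives $\lambda_{XY}=D/2+(K-K^*)\eta$. Thus $\delta=\lambda_{XY}-\lambda_X$ for $\eta\le M/2$. For small $\eta$, the coefficient of the latent-variable error also determines the computational exponent, within a factor of two.

\section{Discussion}
\label{sec:disc}

\subsection{Why Singularities Do Not Obstruct the Exchange}

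Consider a small set of parameters at level $j$, written in one chart. Stretch one coordinate $u_\nu$ until $u^{2k}$ has doubled. The prior mass of the set is multiplied by $2^{\alpha_\nu/(2k_\nu)}$. By Eq.~\ref{eq:lambda} this is at least $2^\lambda$, the rate at which the normalizing constant grows as the level decreases. The set can therefore be carried to the prior with only a logarithmic loss of posterior weight. Persistence, which is a hypothesis in the general theory of tempering, follows here from the fact that $\lambda$ is a minimum.

We always stretch the smallest relevant coordinate, so the distance traveled at level $j$ is $O(2^{-\theta j/2})$. A Gibbs update moves by about $2^{-j/2}$. The square of the ratio gives the factor $n^{1-\theta}$.

\subsection{Models without Latent Variables}

The proof of Theorem \ref{th:main} uses reversibility and one further property of $P_j$ for large $j$. If two points satisfy $H\lesssim2^{-j}$ and their images under $F$ are within $c2^{-j/2}$, their transition distributions share a mass of at least $1/\Lambda$.

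Suppose that $W$ is a box, $\varphi\asymp1$ and $F(w)=w$. The Metropolis update with a uniform proposal of radius $2^{-j/2}$ then has this property. Indeed, $\sqrt H$ is Lipschitz, and by Eqs.~\ref{eq:up} and \ref{eq:low}, $\pi_j$ varies by at most a factor $\Lambda$ on $\{H\lesssim2^{-j}\}$. Hence Theorem \ref{th:main} also holds with these updates at the levels $j\ge1$. This covers, for example, neural network regression with an analytic activation, bounded inputs and Gaussian noise of known variance.

\subsection{Limits of the Analysis}

The results are asymptotic in $n$ for a fixed model and a fixed true distribution. The constants may be exponentially large in the dimension, and they are not uniform in $q$. The assumption $W_X^t\ne\emptyset$ is used to ensure that all subsamples favor the same set of parameters. The exact exponent in Theorem \ref{th:mix} remains open for $0<\delta<1$.

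\section{Conclusions}
\label{sec:conc}

When the labels are not identifiable, Gibbs sampling has a relaxation time that is at least nearly linear in the sample size. Exchange between nested samples makes it sublinear in every model satisfying our conditions, on both sides of any phase transition in the hyperparameter. The same procedure evaluates the marginal likelihood. Resolution of singularities is used only in the proof, and the sampler does not need to know it.

\section*{Appendix A.}

This appendix proves Theorem \ref{th:main} and Corollary \ref{cor:run}. Write $s_x(w)=(s(x,y,F(w)))_y$, and define
\[
\Delta(w,w')=\sup_x|s_x(w)-s_x(w')|/R(x).
\]
Cauchy's estimates give $\Delta(w,w')\lesssim|F(w)-F(w')|$.

\subsection*{Liftings}

Let $0<\theta\le1$ and $\gamma\ge0$. A \emph{lifting of type $(\theta,\gamma)$} consists of an integer $j_0\ge1$ and, for each integer $\ell>j_0$ and almost every $w$ with $H(w)\le2^{-\ell}$, a possibly random path $(w(t))_{j_0\le t\le\ell}$ with $w(\ell)=w$. The paths must satisfy the following conditions.
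\begin{description}
\item[(L1)] $w(t)\in W_0$ and $H(w(t))\lesssim2^{-t}$.
\item[(L2)] On each interval $[j-1,j]$, the path is $C2^{-\theta j/2}$-Lipschitz for $\Delta$.
\item[(L3)] The image under $w\mapsto w(t)$ of $\varphi$ restricted to $\{H\le2^{-\ell}\}$ is at most $C\ell^C2^{-(\lambda-\gamma)(\ell-t)}\varphi$.
\end{description}
Theorem \ref{th:main} follows from the next two lemmas.

\begin{lemma}
\label{lem:exist}
A lifting of type $(\theta,0)$ exists, with $\theta$ as in Theorem \ref{th:main}.
\end{lemma}

\begin{lemma}
\label{lem:gap}
If a lifting of type $(\theta,\gamma)$ exists, then almost surely
\[
\tau(n)\le n^{1-\theta+\gamma}\exp\{C(\ln\ln n)^2\}.
\]
The same bound holds for the chain at every stage of the staged run.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:exist}:}
If $\lambda=0$, constant paths suffice. Otherwise let $\mu$ be the measure $\prod_\nu u_\nu^{\alpha_\nu-1}du$ on the disjoint union of the charts. Given $w$, draw $(\sigma,u)$ from $\mu$ conditioned on $\sigma(u)=w$. By Lemma \ref{lem:chart}, this turns $\varphi$ restricted to $W_0$ into a measure $\lesssim\mu$.

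We define $u(t)$ for decreasing $t$, starting from $u(\ell)=u$. At an integer time $j$, choose the smallest coordinate $u_\nu(j)$ among those with $k_\nu>0$. On $[j-1,j]$ put
\[
u_\nu(t)=2^{(j-t)/(2k_\nu)}u_\nu(j),
\]
and keep the other coordinates fixed. Let $w(t)=\sigma(u(t))$.

Then $u(t)^{2k}=2^{\ell-t}u^{2k}\lesssim2^{-t}$. The chosen coordinate satisfies $u_\nu(j)^{2/\theta}\le u(j)^{2k}$, so $u_\nu(j)\lesssim2^{-\theta j/2}$. For large $j_0$ the path stays in the cube and (L1) holds. Since $F\circ\sigma$ is Lipschitz, (L2) holds as well.

For fixed $t$ we have $u_\nu(t)=2^{t_\nu/(2k_\nu)}u_\nu$, where $t_\nu$ is the time spent on coordinate $\nu$ and $\sum_\nu t_\nu=\ell-t$. At most $C\ell^d$ vectors $(t_\nu)$ can occur. Each of the corresponding linear maps multiplies the $\mu$-measure of a set by
\[
2^{\sum_\nu t_\nu\alpha_\nu/(2k_\nu)}\ge2^{\lambda(\ell-t)}.
\]
The image measure is therefore $\lesssim\ell^d2^{-\lambda(\ell-t)}\mu$. Applying $\sigma$ gives (L3).
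{\bf (End of Proof)}

\subsection*{Motion of One Parameter}

\begin{lemma}
\label{lem:move}
Let $(V_t)_{0\le t\le1}$ be a random path such that every $V_t$ has law at most $\Gamma\pi_j$. Suppose that each realization is either constant, or lies in $W_0$ and is $r$-Lipschitz for $\Delta$. Then
\[
E[(g(V_0)-g(V_1))^2]\lesssim\Gamma(1+2^jr^2)\,\cE_j(g).
\]
\end{lemma}

\noindent{\bf Proof:}
The vector $(\sqrt{p(y|x,w)})_y$ equals $s_x(w)/|s_x(w)|$, and $|s_x(w)|^2\ge1/R(x)$ on $W_0$. For $w,w'\in W_0$, the strong law of large numbers gives
\[
\sum_{i\le m_j}\sum_y\Big(\sqrt{p(y|x_i,w)}-\sqrt{p(y|x_i,w')}\Big)^2\le4\Delta(w,w')^2\sum_{i\le m_j}R(x_i)^3\lesssim2^j\Delta(w,w')^2.
\]
The left side bounds the squared total variation distance between the two laws of $Y^{m_j}$. So $P_j(w,\cdot)$ and $P_j(w',\cdot)$ share a mass of at least $1/2$ when $\Delta(w,w')\le c2^{-j/2}$.

Let $v(w)=\int(g(w)-g(w''))^2P_j(w,dw'')$, so that $\int v\,d\pi_j=2\cE_j(g)$. Integration over the shared mass gives
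\[
(g(w)-g(w'))^2\le4\{v(w)+v(w')\}.
\]
Divide the path into $O(1+2^{j/2}r)$ steps of this size, and apply the Cauchy--Schwarz inequality and $E[v(V_t)]\le2\Gamma\cE_j(g)$.
{\bf (End of Proof)}

\begin{lemma}
\label{lem:traj}
Assume a lifting of type $(\theta,\gamma)$. For every level $h$ there is a random path $(V_t)_{0\le t\le h}$ with $V_h\sim\pi_h$ such that, for $1\le j\le h$ and $t\in[j-1,j]$,
\begin{equation}
\mathrm{law}(V_t)\le\Lambda\,2^{\gamma(h-j)}\min\{\pi_{j-1},\pi_j\}.\label{eq:traj}
\end{equation}
On $[j-1,j]$, each realization is either constant, or lies in $W_0$ and satisfies (L2).
\end{lemma}

\noindent{\bf Proof:}
Draw $w\sim\pi_h$, and let $\ell$ be the largest integer not exceeding $h$ with $H(w)\le2^{-\ell}$. If $\ell\le j_0$, take the constant path. Otherwise follow the lifting on $[j_0,\ell]$, and keep the path constant on $[\ell,h]$ and on $[0,j_0]$. Since $\pi_j\le\Lambda\pi_{j-1}$, it suffices to prove Eq.~\ref{eq:traj} with $\pi_j$ in place of the minimum.

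Consider first the event that $\ell\le j_0$ or $\ell<j$. On it we have $V_t=w$ and $2^{h-j}\lesssim1+2^hH(w)$. By Eq.~\ref{eq:ratio}, this event contributes at most $\Lambda\pi_j$.

Next fix a value $\ell>j_0$ with $\ell\ge j$. Either $\ell=h$ or $H(w)>2^{-\ell-1}$. In both cases Eq.~\ref{eq:up} shows that the law of $w$ on this event is at most $\Lambda2^{\lambda\ell}\varphi$. By (L3), the event contributes at most $\Lambda2^{\lambda j+\gamma(\ell-j)}\varphi$ to the law of $V_t$. For $j\le j_0$ we use (L3) at the time $j_0$, which changes only the constant. By (L1), this contribution is supported on $W_0\cap\{H\lesssim2^{-j}\}$. By Eq.~\ref{eq:low}, it is at most $\Lambda2^{\gamma(h-j)}\pi_j$. Summation over the at most $J$ values of $\ell$ completes the proof.
{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:gap}}

\noindent{\bf Proof:}
Let $\mathbf w\sim\Pi$, and let $\mathbf w^{(h)}$ be obtained by replacing $w_h$ with an independent copy. The Efron--Stein inequality states that
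\begin{equation}
\Var_\Pi(g)\le\frac12\sum_{h=0}^JE[(g(\mathbf w)-g(\mathbf w^{(h)}))^2].\label{eq:ES}
\end{equation}
The term $h=0$ is $\lesssim J\cE(g)$, because $P_0$ is a fresh draw. Fix $h\ge1$. We join $\mathbf w$ to $\mathbf w^{(h)}$ by a short sequence of random states whose laws are dominated by a moderate multiple of $\Pi$.

\emph{Particles.} Take independent paths $V^0,\dots,V^J,V'$ from Lemma \ref{lem:traj}, for the levels $0,\dots,J$ and $h$, respectively. We call them particles, and we call these levels their homes. A particle $V$ may be placed at any level $j$ not exceeding its home, and it then supplies the value $w_j=V_j$. Its displacement is its home minus $j$.

Start with $V^0,\dots,V^J$ at home, which gives $\mathbf w$. Replace $V^0$ by $V'$ at level $0$. Then interchange the particles at levels $0$ and $h$. Finally, replace $V^h$ by $V^0$ at level $0$. The resulting state is $\mathbf w^{(h)}$.

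\emph{The interchange.} Moving a particle straight through all levels would displace $h$ particles at once, which is too costly. We use instead a recursion of the kind applied by Lee and Shen \cite{LS} to finitely many modes. The operation $I(a,b)$ interchanges the particles at levels $a<b$. It requires that both have homes at least $b$ and that all particles between them are at home. If $b=a+1$, it is one transposition. Otherwise, with $e=\lfloor(a+b)/2\rfloor$, it consists of
\[
I(a,e),\quad I(e,b),\quad I(a,e).
\]
Each of the three calls meets the requirement, and the middle particle returns home. During each call, only one of the three particles concerned waits outside the interval of that call.

Hence $I(0,h)$ uses at most $3^{\lceil\log_2J\rceil}$ transpositions. At any time, at most $\lceil\log_2J\rceil+2$ particles are displaced or being transposed. The sum of all displacements is always $h$, because transpositions preserve it.

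\emph{One transposition.} Suppose that $A$ is at level $j$ and $B$ is at level $j-1$. We use three steps:
\begin{enumerate}
\item move $w_{j-1}$ from $B_{j-1}$ to $B_j$ along the path $B$;
\item exchange $w_{j-1}$ and $w_j$;
\item move $w_{j-1}$ from $A_j$ to $A_{j-1}$ along the path $A$.
\end{enumerate}
The schedule is deterministic, so the coordinates are independent at all times. A resting particle at home has exactly the law required by $\Pi$. Eq.~\ref{eq:traj} applies to the others. The product of all their density bounds is at most
\[
\Gamma=\Lambda^{\lceil\log_2J\rceil+2}\,2^{\gamma h}\le n^\gamma\exp\{C(\ln\ln n)^2\}.
\]

For steps 1 and 3, condition on the other coordinates and apply Lemma \ref{lem:move} with $r=C2^{-\theta j/2}$. The mean squared change of $g$ is $\lesssim\Gamma n^{1-\theta}J\cE(g)$. The factor $J$ accounts for the random choice of the level.

For step 2, let $\bar\pi=\min\{\pi_{j-1},\pi_j\}$. Then
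\[
\bar\pi(w)\bar\pi(w')\le\min\{\pi_{j-1}(w)\pi_j(w'),\ \pi_{j-1}(w')\pi_j(w)\}.
\]
The right side is the stationary density of the pair multiplied by the acceptance probability. So the mean squared change of $g$ is $\lesssim\Gamma J\cE(g)$. The same bound holds for the two replacements at level $0$, since the old and new values are independent and $P_0$ is a fresh draw.

There are $O(J^2)$ steps in total. The triangle inequality in $L^2$ and Eq.~\ref{eq:ES} give $\Var_\Pi(g)\lesssim J^6\Gamma n^{1-\theta}\cE(g)$, which is the required bound.

At stage $h_*$ of the staged run, all levels above $h_*$ have the distribution $\pi_{h_*}$. For a home $h>h_*$, take a path for the level $h_*$ and extend it as a constant on $[h_*,h]$. Eq.~\ref{eq:traj} remains valid, and the proof is unchanged.
{\bf (End of Proof)}

\subsection*{Proof of Corollary \ref{cor:run}}

\noindent{\bf Proof:}
In the notation of Appendix B,
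\[
\mathrm{KL}(\pi_{h-1}\|\pi_h)=\int\Psi_{m_{h-1},m_h}\,d\pi_{h-1}+\ln(Z_h/Z_{h-1}).
\]
On $W_0$, the integrand is $\lesssim2^hH+\ln\ln n$ by Eq.~\ref{eq:lik}. Its integral there is at most $\Lambda$, by Eqs.~\ref{eq:vol} and \ref{eq:up}. Outside $W_0$ we have $\pi_{h-1}\le\Lambda e^{-c2^h}\varphi$. The additional assumption and the strong law give $\int|\Psi_{m_{h-1},m_h}|\varphi\,dw\lesssim2^h$. Together with Eq.~\ref{eq:Z}, this shows that the divergence is at most $\Lambda$.

Let $\Pi^h$ be the stationary distribution at stage $h$. By additivity, $\mathrm{KL}(\Pi^{h-1}\|\Pi^h)\le\Lambda$. Put $\epsilon'=\epsilon/(2J)$. By Markov's inequality, $\Pi^{h-1}$ is within $\epsilon'$ of a distribution whose density with respect to $\Pi^h$ is at most $2\exp\{(\Lambda+1)/\epsilon'\}$.

Gibbs updates are positive semidefinite operators, so the spectrum of the chain lies in $[-1/2,1]$. By Lemma \ref{lem:gap} and the choice of $T$, that distribution is brought within $\epsilon'$ of $\Pi^h$ in $T$ iterations. Stage $0$ is exact, and Markov kernels do not increase total variation. The error at the end of stage $h$ is therefore at most $2h\epsilon'\le\epsilon$. This proves the first claim.

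For the second claim, make $r=\lceil\exp\{(\ln\ln n)^2\}\rceil$ independent runs with $\epsilon=r^{-2}$. For each $h$, average
\[
\prod_{m_{h-1}<i\le m_h}p(x_i|w_J)
\]
over the runs, with $w_J$ taken at the end of stage $h-1$. Let $\hat Z$ be the product of these averages. Under $\pi_{h-1}$, the displayed variable has mean $Z(X^{m_h})/Z(X^{m_{h-1}})$. Its ratio to this mean is $\pi_h/\pi_{h-1}\le\Lambda$. By Chebyshev's inequality, each average has relative error at most $J^{-2}$, except with probability $\Lambda J^4/r+r\epsilon$. A union bound over $h$ completes the proof.
{\bf (End of Proof)}

\section*{Appendix B.}

This appendix proves the lemmas of Section \ref{sec:res}.

\subsection*{Proof of Lemma \ref{lem:chart}}

\noindent{\bf Proof:}
A compact subanalytic set is the image, under an analytic map, of a compact real analytic manifold of the same dimension \cite[Theorem 0.1]{BM}. Apply this to the graph of $(F,\psi_1,\psi_2,\dots)$. We obtain a map $\sigma$ from a $d$-dimensional manifold onto $W$ such that $\sigma$, $F\circ\sigma$ and the $\psi_l\circ\sigma$ are analytic. By (A2), $H\circ\sigma$ is analytic too.

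Discard the components on which the Jacobian of $\sigma$ vanishes identically. The remaining image is compact and has full measure in $W$, so it is still $W$. The fibers over regular values are finite, and their cardinality is bounded by subanalyticity.

By Hironaka's theorem \cite{Hironaka}, after composition with blow-ups, the Jacobian, the $\psi_l\circ\sigma$ and $H\circ\sigma$ are locally monomials times nonvanishing functions. The only exception is a component on which $H\circ\sigma\equiv0$. The exponents of $H\circ\sigma$ are even because it is nonnegative.

Cover $\sigma^{-1}(W_X^t)$ by finitely many small coordinate cubes centered on it. Split them into orthants and rescale. By compactness they cover $\sigma^{-1}(W_0)$ for small $H_0$. In each chart $(\varphi\circ\sigma)|\det\sigma'|\asymp\prod_\nu u_\nu^{\alpha_\nu-1}$, and $\alpha_\nu>0$ because $\varphi$ is integrable. The change of variables formula gives the third property.
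{\bf (End of Proof)}

\subsection*{Proof of Lemma \ref{lem:post}}

\noindent{\bf Proof:}
Let $\Psi_{m',m}(w)=\sum_{m'<i\le m}\ln\{q(x_i)/p(x_i|w)\}$. We first show that almost surely, for all $0\le2m'\le m\le n$,
\begin{equation}
\begin{aligned}
\Psi_{m',m}&\ge cmH-C\ln\ln n&&\text{on }W,\\
\Psi_{m',m}&\le CmH+C\ln\ln n&&\text{on }W_0.
\end{aligned}\label{eq:lik}
\end{equation}

Work in a chart with $H\circ\sigma\not\equiv0$; in the other charts $\Psi=0$. The function $\xi(x,u)=p(x|\sigma(u))/q(x)-1$ is holomorphic on the polydisc and bounded by $CR(x)^2$. Its $L^2(q)$ norm is $\asymp u^k$ on the cube. Hence its Taylor coefficients vanish in $L^2(q)$ unless their index is at least $k$ in every coordinate. So $\xi=u^kA(x,u)$ with $A$ holomorphic. The maximum principle gives $|A|\lesssim R^2$. Moreover $E_q[A]=0$, and $E_q[A^2]\asymp1$ on the cube.

Since $1/R\le1+\xi\le KR^2$ on the cube, Taylor's formula gives
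\begin{equation}
\frac{\xi^2}{2K^2R^4}\le\xi-\ln(1+\xi)\le\frac{R^2\xi^2}{2}.\label{eq:taylor}
\end{equation}

Partial sums of centered, square-integrable, independent and identically distributed vectors in a separable Hilbert space are almost surely $O(\sqrt{m\ln\ln m})$ \cite[Chapter 8]{LT}. We apply this in the space of square-integrable holomorphic functions on the polydisc, whose norm dominates the supremum on the cube. It yields
\[
\Big|\sum_{m'<i\le m}\xi(x_i,u)\Big|\lesssim\sqrt{mH\ln\ln n}.
\]
The function $E_q[A^2/R^4]$ is continuous and positive on the cube. By the uniform strong law, the sum of $A^2/R^4$ over $m'<i\le m$ is at least $cm-C$, and that of $R^2A^2$ is at most $Cm$. Summing Eq.~\ref{eq:taylor} and absorbing the square-root term proves Eq.~\ref{eq:lik} on $W_0$.

On the compact set $\{H\ge H_0\}$, use $\ln(q/p)\ge2(1-\sqrt{p/q})$. The mean of the right side is the squared Hellinger distance, which is bounded away from zero there. The uniform strong law gives $\Psi_{m',m}\ge cm-C$. Since $H$ is bounded, Eq.~\ref{eq:lik} follows.

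Let $Z_j=\int e^{-\Psi_{0,m_j}}\varphi\,dw$. Eqs.~\ref{eq:vol} and \ref{eq:lik} give
\begin{equation}
\Lambda^{-1}2^{-\lambda j}\le Z_j\le\Lambda2^{-\lambda j}.\label{eq:Z}
\end{equation}
The lemma now follows from $\pi_j=e^{-\Psi_{0,m_j}}\varphi/Z_j$ and $\pi_h=(Z_j/Z_h)e^{-\Psi_{m_j,m_h}}\pi_j$.
{\bf (End of Proof)}

\section*{Appendix C.}

This appendix proves Theorems \ref{th:gibbs}, \ref{th:sharp} and \ref{th:mix}. Let $\rho$ be the Hellinger distance of the complete data:
\[
\rho(w,w')^2=\sum_y\int\Big(\sqrt{p(x,y|w)}-\sqrt{p(x,y|w')}\Big)^2dx.
\]
By (A2), $\rho(w,w')\lesssim|F(w)-F(w')|$.

\subsection*{The Size of a Gibbs Update}

\begin{lemma}
\label{lem:step}
Fix $B>0$. Almost surely, for all large $n$, all $j$, all $r\in(0,1]$ and every $\chi:W\to[0,1]$ that is $(1/r)$-Lipschitz for $\rho$,
\[
\cE_j(\chi)\le\pi_j(\chi>0)\min\bigg\{1,\frac{2(\ln n)^2}{2^jr^2}\bigg\}+n^{-B}.
\]
\end{lemma}

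\noindent{\bf Proof:}
The case $j=0$ is immediate. For $j\ge1$ we use the familiar principle that an accurate estimator localizes the posterior; see, for example, \cite{Kumar}.

Let $m=m_j$, $r_0=\ln n/(4\sqrt m)$ and $\zeta=n^{-B'}$ with $B'$ large. Take a $\zeta$-net of $(W,\rho)$ with $O(\zeta^{-N})$ points. Let $\hat w$ maximize the likelihood of $(X^m,Y^m)$ over the net.

If the complete data are generated by a point of the net, another point at distance at least $r_0$ attains as large a likelihood with probability at most $e^{-mr_0^2/2}$. This is Markov's inequality for the square root of the likelihood ratio. Moving the generating parameter by $\zeta$ changes probabilities by at most $\sqrt m\,\zeta$. Hence, for large $n$ and every generating parameter $w$, the event $\rho(\hat w,w)>2r_0$ has probability at most $n^{1-B'}$.

Let $\Xi_j$ be the probability of this event under $p(w,Y^m|X^m)$. Integration over the prior gives $E_q[Z_j\Xi_j]\le n^{1-B'}$. By Markov's inequality, the Borel--Cantelli lemma and Eq.~\ref{eq:Z}, we have $\max_j\Xi_j\le n^{-B}$ eventually, provided $B'>B+\lambda+4$.

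In a stationary update $w\to Y^m\to w'$, both $(w,Y^m)$ and $(w',Y^m)$ follow the joint posterior. So $\rho(w,w')\le4r_0$ except with probability $2n^{-B}$. Finally, $\chi(w)\ne\chi(w')$ requires one of the two points to lie in $\{\chi>0\}$.
{\bf (End of Proof)}

\medskip
The function $g=\sum_j\chi(w_j)$ is unchanged by exchanges. Therefore
\begin{equation}
\tau(n)\ge\Var_{\pi_J}(\chi)\big/\max_j\cE_j(\chi).\label{eq:test}
\end{equation}

\subsection*{Proof of Theorem \ref{th:gibbs}}

\noindent{\bf Proof:}
Let $w^1,w^2\in W_X^t$ satisfy $\rho(w^1,w^2)=4a>0$. By Lemma \ref{lem:chart}, each set $\{|F(w)-F(w^i)|\le1/n\}$ has prior mass at least $n^{-C}$. On it $H\lesssim n^{-2}$. By Eq.~\ref{eq:low}, it also has $\pi_J$-mass at least $n^{-C}$.

It follows that one of the functions $G=\pm\rho(\cdot,w^1)$, with median $G_0$ under $\pi_J$, satisfies $\pi_J(G>G_0+a)\ge n^{-C}$. Put $L=\lceil(\ln n)^2\rceil$ and $Q_l=\pi_J(G>G_0+la/L)$. Since $Q_L>2^{-L}$ for large $n$, some $l<L$ satisfies $Q_{l+1}\ge Q_l/2$.

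Let $\chi$ rise linearly from $0$ to $1$ as $G$ passes from $G_0+la/L$ to $G_0+(l+1)a/L$, and be constant otherwise. Then $\Var_{\pi_J}(\chi)\ge Q_{l+1}/2\ge Q_l/4$. Lemma \ref{lem:step} with a large $B$ gives $\cE_J(\chi)\le\Lambda Q_l/n$.
{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:sharp}}

\noindent{\bf Proof:}
Let $d=2k$, and put the uniform prior on $W=[-1/2,1/2]^d$. The latent variable consists of independent signs $y_{\nu l}$, $\nu\le d$, $l\le k$, with mean $w_\nu$. The observable variables are $x_\nu=\prod_ly_{\nu l}$, and the true parameter is $0$. Then
\[
H(w)=\prod_\nu(1+w_\nu^{2k})-1\asymp|w|^{2k},\qquad\lambda=1,\qquad\rho(w,w')\asymp|w-w'|.
\]
The paths $w(t)=2^{(\ell-t)/(2k)}w$ form a lifting of type $(1/k,0)$. Lemma \ref{lem:gap} gives the upper bound.

For the lower bound, let $r=n^{-1/(2k)}$ and $\chi=(1-|w|/r)_+$. By Eq.~\ref{eq:low}, both $\{|w|\le r/2\}$ and $\{r\le|w|\le2r\}$ have $\pi_J$-mass at least $1/\Lambda$. So $\Var_{\pi_J}(\chi)\ge1/\Lambda$. By Eq.~\ref{eq:up}, $\pi_j(\chi>0)\le\Lambda2^j/n$. Lemma \ref{lem:step} gives $\cE_j(\chi)\le\Lambda/(nr^2)$ for all $j$, and Eq.~\ref{eq:test} completes the proof.
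{\bf (End of Proof)}

\subsection*{Proof of Theorem \ref{th:mix}}

\noindent{\bf Proof:}
\emph{Coordinates.} Assign each component $k$ to a true component $c(k)$. Put $\beta_k=b_k-b^*_{c(k)}$ and
\[
z=\Big(\sum_{c(k)=c}a_k-a_c^*,\ \sum_{c(k)=c}a_k\beta_k\Big)_{c\le K^*},\qquad S=\sum_ka_k|\beta_k|^2.
\]
The vector $z$ lies in a space of dimension $D$. Taylor's formula gives $\sqrt H\lesssim|z|+S$ for every assignment.

If each $b_k$ is assigned to a nearest true mean, the reverse inequality also holds. Bounds of this kind are standard \cite{MH}, and we recall the argument. Every polynomial $Q(b)$ is the mean under $f(\cdot|b)$ of a polynomial in $x$. The Cauchy--Schwarz inequality then gives
\[
\Big|\sum_ka_kQ(b_k)-\sum_ca_c^*Q(b_c^*)\Big|\lesssim\sqrt H.
\]
The choice $Q=\prod_c|b-b_c^*|^2$ yields $S\lesssim\sqrt H$. Polynomials with prescribed values and gradients at the true means then yield $|z|\lesssim\sqrt H$.

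When $H$ is small, each group of the nearest assignment contains a component with $a_k\ge a_c^*/(2K)$. Choose one and call it the leader. Call the other $K-K^*$ components followers. Fix the assignment and the leaders, and consider the region where the leaders have ratios at least $a_c^*/(4K)$. There, $z$ and the $(a_k,\beta_k)$ of the followers are coordinates. Their Jacobian is $\asymp1$, and the prior density is $\asymp\prod_{\text{followers}}a_k^{\eta-1}$. If $S'$ is the contribution of the followers to $S$, each leader satisfies $|\beta_k|\lesssim|z|+\sqrt{S'}$. Hence $|z|+S\asymp|z|+S'$.

For one follower, the set $\{a|\beta|^2\le v\}$ has $a^{\eta-1}da\,d\beta$-measure of order $v^{\min\{\eta,M/2\}}$, with an additional factor $\ln(1/v)$ when $\eta=M/2$. Comparison with Eq.~\ref{eq:vol} gives $\lambda=D/2+\delta$.

\emph{Upper bounds.} We construct two liftings. Each keeps the nearest assignment and the leaders of its starting point.

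In the first, $z(t)=2^{(\ell-t)/2}z$ and the followers are fixed. Then $H(w(t))\lesssim2^{-t}$, the speed is $\lesssim2^{-t/2}$, and volume is multiplied by $2^{D(\ell-t)/2}$. This is a lifting of type $(1,\delta)$.

In the second, $z$ moves in the same way and the followers move too. Choose $\beta_0$ such that the balls of radius $2\beta_0$ about the true means are disjoint and lie in $W_b$. On $[j-1,j]$, a follower with $|\beta_k(j)|\le\beta_0$ has $\beta_k$ multiplied by $2^{(j-t)/4}$. Any other follower has $a_k$ multiplied by $2^{(j-t)/2}$. In both cases $a_k|\beta_k|^2$ is multiplied by $2^{(j-t)/2}$. So $|z|+S'\lesssim2^{-t/2}$ along the path.

Each follower multiplies the measure by $2^{M/4}$ or $2^{\eta/2}$ per unit of time. The total factor is at least $2^{\lambda(\ell-t)}$. For fixed $t$, at most $C\ell^K$ linear maps occur. This gives (L3) with $\gamma=0$. With the constant in $R$ chosen large,
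\[
\Delta(w,w')\lesssim\sum_k\Big\{\big|\sqrt{a_k}-\sqrt{a_k'}\big|+\sqrt{a_k}\,|b_k-b_k'|\Big\},
\]
so the speed is $\lesssim|z|+\sqrt{S'}\lesssim2^{-t/4}$. This is a lifting of type $(1/2,0)$.

In both constructions, the ratios of the leaders change by $O(2^{-j_0/2})$ in total, and their $\beta_k$ remain $O(2^{-j_0/4})$. For large $j_0$ the paths therefore stay in $W_0$ and in the coordinate region. Lemma \ref{lem:gap} gives the exponents $\delta$ and $1/2$. The case $K=K^*$ is the first lifting with $\delta=0$. The proof of Corollary \ref{cor:run} applies to both liftings without change.

\emph{Lower bound.} Let $K>K^*$, and let $S$ refer to the nearest assignment. We have
\[
\rho^2=\sum_k\Big\{\big(\sqrt{a_k}-\sqrt{a_k'}\big)^2+2\sqrt{a_ka_k'}\big(1-e^{-|b_k-b_k'|^2/8}\big)\Big\},
\]
so $\sqrt S$ is Lipschitz for $\rho$. Put $r=n^{-1/4}$ and $\chi=(1-\sqrt S/r)_+$.

We have $\chi\ge1/2$ on $\{H\le c/n\}$, whose prior mass is $\gtrsim n^{-\lambda}$. Next consider the set where $|z|\le r^2$ and every follower has $r^2\le a_k|\beta_k|^2\le2r^2$. Require in addition $\beta_0/2\le|\beta_k|\le\beta_0$ if $\eta\le M/2$, and $a_0\le a_k\le2a_0$ otherwise, with a small fixed $a_0$. On this set $\chi=0$ and $H\lesssim1/n$. Its prior mass is $\gtrsim n^{-\lambda}$. By Eq.~\ref{eq:low}, $\Var_{\pi_J}(\chi)\ge1/\Lambda$.

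We now bound $\pi_j(\chi>0)$ by Eq.~\ref{eq:up}. Where $H$ is small, integration over $z$ contributes $O(2^{-Dj/2})$, and the followers contribute at most $\Lambda r^{4\delta}=\Lambda n^{-\delta}$. Elsewhere $\pi_j\le\Lambda\varphi$. The one-follower estimate, applied to all components except the heaviest, gives $\varphi(S\le r^2)\le\Lambda n^{-\delta}$. Thus $\pi_j(\chi>0)\le\Lambda(2^j/n)^\delta$. By Lemma \ref{lem:step},
\[
\cE_j(\chi)\le\Lambda\Big(\frac{2^j}{n}\Big)^\delta\min\Big\{1,\frac{\sqrt n}{2^j}\Big\}+\frac1n\le\Lambda n^{-\min\{\delta,1\}/2}.
\]
Eq.~\ref{eq:test} completes the proof.
{\bf (End of Proof)}

\end{document}
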